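\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Exact Reduction of Unknown Variance to Known Variance in Sequential Tests for a Standardized Normal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that independent normal observations with unknown mean $\mu$ and unknown variance $\sigma^2$ can be converted, by a randomized sequential procedure, into independent observations that are exactly normal with mean $\mu/\sigma$ and variance one. We also find the fastest conversion. The $m$-th converted observation can be delivered as soon as $n-(\sum_{i\le n}X_i)^2/\sum_{i\le n}X_i^2$ exceeds $m$, and no procedure valid for all $\mu$ and $\sigma$ can deliver it earlier with positive probability. Analogous results hold for normal linear models with deterministic design, and for the Mahalanobis norm of a normal mean vector with unknown covariance matrix.

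Thus every sequential test for known variance has a randomized counterpart for unknown variance with the same operating characteristic, as a function of $\mu/\sigma$. We obtain the exact distribution of its sample number. With a bounded sample number, exact agreement is in general impossible. However, for a multistage test with fixed stage sizes and critical values in $[-b,b]$, any fixed number $c>b^2$ of extra observations reproduces the operating characteristic with a uniform error that is exponentially small in the size of the first stage. No extra stage is needed.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent normal variables with mean $\mu$ and variance $\sigma^2$. Suppose that $\mu$ is to be compared with a reference value, which we take to be zero, and that differences are measured in units of $\sigma$. The parameter of interest is then
\[
\theta=\mu/\sigma .
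\]
A typical task is to test $\theta\le-\varepsilon$ against $\theta\ge\varepsilon$ with error probabilities at most $\alpha$ and $\beta$. If $\sigma$ is known, the variables $X_i/\sigma$ are $N(\theta,1)$, and the whole theory of Gaussian random walks is available for designing a test and computing its operating characteristic (OC) function.

If $\sigma$ is unknown, the design is usually done afresh, in one of three ways. The first is to remove $\sigma$ from the likelihood ratio by a weight function or by invariance \cite{Wald,HWG,WR}. This gives particular tests, each with its own OC function. The second is to keep the nominal significance levels of a known-variance plan and apply them to $t$-statistics \cite{Pocock}. This is an approximation. The third is to compute with the joint law of the successive $t$-statistics \cite{JT91,HJZ}. Chen \cite{Chen}, whose paper is our starting point, follows the third way. He seeks tests with few stages, a bounded sample number and guaranteed power. He analyzes known and unknown variance separately, and the second case requires integration over planar regions bounded by hyperbolas.

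We ask whether a separate analysis is necessary. Can one produce the data of the known-variance problem from the data at hand, and how many observations does this take? The answer is governed by the statistic
\begin{equation}\label{clock}
I_n=\min_{r\in\R}\sum_{i=1}^n(1-rX_i)^2=n-\frac{\left(\sum_{i=1}^nX_i\right)^2}{\sum_{i=1}^nX_i^2}.
\end{equation}
We construct a randomized conversion with the following properties.

(i) Its outputs are exactly independent and $N(\theta,1)$, for all $\mu$ and $\sigma$.

(ii) The $m$-th output is delivered at the first $n$ with $I_n>m$.

(iii) Almost surely, no conversion with property (i) delivers any output sooner.

(iv) It extends to linear models with deterministic design, and to chi-square statistics when the covariance matrix is unknown.

(v) It turns a known-variance multistage plan with fixed stage sizes and bounded critical values into an unknown-variance plan with a bounded sample number and the same number of stages. The change in the OC function has an explicit bound.

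The closest classical result is that of Stein \cite{Stein}. Dantzig \cite{Dantzig} had shown that no useful test of fixed size has a power function of $\mu$ that is free of $\sigma$, and Stein obtained one by two-stage sampling. His pivot has a $t$-distribution and concerns $\mu$, so it gives neither normal observations nor inference on $\theta$. Huber \cite{Huber} constructs a sequential estimator of a Bernoulli mean whose relative error has a known law.

Our question also belongs to the comparison of experiments \cite{Blackwell}. Hansen and Torgersen \cite{HT} compare normal linear experiments of fixed size. Lou, Bresler and Pananjady \cite{LBP} point out how few exact reductions between experiments are known, and construct approximate ones. Li and Liu \cite{LL} study exact reproduction of experiments by sequential sampling when the budget of expected samples is large. Our optimality statement holds for every $m$ and almost every sample path, and we know of no earlier result of this kind for Student's problem.

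We borrow from the Bernoulli factories of Nacu and Peres \cite{NP} and {\L}atuszy\'nski et al.\ \cite{LKPR} the device of simulating from lower estimates that form a reverse-time supermartingale. The main work is to find such estimates that lose nothing. We obtain them from the passage of Brownian motion through a line of random slope.

Section 2 treats a single normal sample. Section 3 describes the procedure for linear models and treats an unknown covariance matrix. Sections 4 and 5 apply the conversion to sequential and multistage tests, and Section 6 concludes. The proofs occupy the Appendices.

Our notation is as follows. The standard normal distribution function is $\Phi$, and $\varphi_\Sigma$ is the centered normal density with variance or covariance matrix $\Sigma$. We write $A\prec B$ (respectively $A\preceq B$) if $B-A$ is positive definite (respectively semidefinite), and $z_\pm=\max(\pm z,0)$. The variable $\xi$ is standard normal. The variable $\chi_k$ is the square root of a chi-square variable with $k$ degrees of freedom, and $\Gamma_k$ is a sum of $k$ independent standard exponential variables, with $\chi_0=\Gamma_0=0$. For $\nu\ge1$ we put
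\[
G_\nu=\Gamma_{\nu-1}+\tfrac12\mathcal{E},
\]
where $\mathcal E$ is a further standard exponential variable. These auxiliary variables are independent of each other and of everything else. A \emph{procedure} reads the observations in order and may use independent randomization, but may not use the unknown parameters. Sample numbers are assumed to be finite almost surely.

\section{Converting a Normal Sample with Unknown Variance}

By (\ref{clock}), $I_n$ is nondecreasing and $I_1=0$. If $\widehat T_n$ is Student's statistic, then $I_n=n/\{1+\widehat T_n^2/(n-1)\}$ for $n\ge2$. Our main result is the following.

\begin{theorem}\label{T1}
For $t>0$ define $N_t=\min\{n:I_n>t\}$.

(I) There is a procedure which, for each $m\ge1$, delivers a variable $X'_m$ after $N_m$ observations, such that $X'_1,X'_2,\dots$ are independent and $N(\mu/\sigma,1)$ for all $\mu\in\R$ and $\sigma>0$. For any $t>0$ there is also a procedure which delivers a $N(\mu/\sigma,1/t)$ variable after $N_t$ observations.

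(II) Suppose that a procedure takes $N$ observations and reports a variable $Y$ which is $N(\mu/\sigma,1/t)$ for all $\mu$ and $\sigma$. Then $N\ge N_t$ almost surely. The same holds if we only assume that $\E\,e^{u(Y-\mu/\sigma)}\le e^{u^2/(2t)}$ for all $u$, $\mu$ and $\sigma$.
\end{theorem}

The proof is in Appendix A. Applying (II) to the mean of the first $m$ outputs gives property (iii). The two parts also characterize all adequate sampling plans: the data collected by a stopping rule $N$ suffice to reproduce the experiment $N(\theta,1/t)$ if and only if $I_N>t$ almost surely. As a by-product, $Y\pm z/\sqrt t$ is a confidence interval for $\mu/\sigma$ with fixed width and with coverage exactly $2\Phi(z)-1$.

The number of observations lost, $n-I_n$, is the square of the self-normalized sum. By the law of large numbers, $N_t/t\to1+\theta^2$ almost surely.

\section{Linear Models and Unknown Covariance Matrices}

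Let $X_i=a_i^\top\eta+\sigma\xi_i$, where the $\xi_i$ are independent and standard normal, the vectors $a_i\in\R^p$ are deterministic, and $\eta\in\R^p$ and $\sigma>0$ are unknown. The parameter of interest is $\theta=L\eta/\sigma\in\R^d$, where $L$ is a given matrix of rank $d$.

Let $A_n$ be the matrix with rows $a_1^\top,\dots,a_n^\top$, and fix $n_0>p$ such that $A_{n_0}$ has rank $p$. For $n\ge n_0$ let $\widehat\eta_n$ be the least squares estimate and $R_n$ the residual sum of squares. The statistic $S_n=(\widehat\eta_n,R_n)$ is complete and sufficient. Put
\[
C_n=L(A_n^\top A_n)^{-1}L^\top,\qquad V_n=\frac{L\widehat\eta_n}{\sqrt{R_n}},\qquad U_n=C_n+V_nV_n^\top .
\]
For a single sample, $V_n=\overline X_n/\sqrt{R_n}$ and $U_n=1/I_n$.

Let $\Sigma_1\succ\Sigma_2\succ\cdots$ be positive definite $d\times d$ matrices. Following \cite{JT00}, we say that $Y_1,Y_2,\dots$ have the \emph{canonical distribution} if they are jointly normal with mean $\theta$ and $\mathrm{Cov}(Y_i,Y_j)=\Sigma_j$ for $i\le j$. Successive least squares estimates of $\theta$ have such a distribution when $\sigma$ is known.

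For $\nu\ge1$, a symmetric matrix $\Delta$ and $v\in\R^d$, define
\begin{equation}\label{gdef}
g_{\Delta,\nu}(y\mid v)=
\begin{cases}\E\,\varphi_{\Delta-vv^\top}(y-\chi_{\nu-1}v)&\text{if } vv^\top\prec\Delta,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{T2}
Assume that $C_n\to0$. Define $M_j=\min\{n\ge n_0:U_n\prec\Sigma_j\}$ and, for $n\ge n_0$,
\[
g_{n,j}(y)=g_{\Sigma_j-C_n,\,n-p}(y\mid V_n),\qquad e_{n,j}(y)=g_{n,j}(y)-\E[g_{n-1,j}(y)\mid S_n],
\]
with $g_{n_0-1,j}=0$.

(I) Almost surely, $M_j$ is finite and $e_{n,j}\ge0$ almost everywhere. For $j=1,2,\dots$ in turn, draw $Y_j$ at time $n=M_j$ from the density proportional to
\begin{equation}\label{draw}
e_{n,j}(y)\,\varphi_{\Sigma_{j-1}-\Sigma_j}(Y_{j-1}-y),
\end{equation}
omitting the second factor if $j=1$. Then $Y_1,Y_2,\dots$ have the canonical distribution for all $\eta$ and $\sigma$.

(II) Suppose that a procedure takes $N\ge n_0$ observations and reports $Y$ with $\E\,e^{u^\top(Y-\theta)}\le e^{u^\top\Sigma_ju/2}$ for all $u$, $\eta$ and $\sigma$. Then $N\ge M_j$ almost surely.
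\end{theorem}

Appendix A contains the proof. By sufficiency, $e_{n,j}$ does not involve the parameters. For a single sample it is at most a double integral. Indeed, the orthogonal decomposition in \cite[Lemma 1]{Chen} gives
\[
V_{n-1}=\frac{V_n+\omega/\sqrt{n(n-1)}}{\sqrt{1-\omega^2}},
\]
where $\omega$ is independent of $S_n$ and is a coordinate of a uniform point on the unit sphere of $\R^{n-1}$. Theorem \ref{T2} covers two-sample comparisons, several treatments with a common variance, and adjustment for fixed covariates.

The same method reduces Hotelling's problem to the chi-square problem.

\begin{theorem}\label{T3}
Let $X_1,X_2,\dots$ be independent $N_d(\mu,\Omega)$ vectors, with $\mu$ and $\Omega\succ0$ unknown. Define $I_n=\min_{r\in\R^d}\sum_{i\le n}(1-r^\top X_i)^2$ and $N_m=\min\{n:I_n>m\}$. There is a procedure which delivers a variable $Q_m$ after $N_m$ observations, such that $(Q_m)_{m\ge1}$ has the same joint law as $(m\overline X_m^\top\Omega^{-1}\overline X_m)_{m\ge1}$ for all $\mu$ and $\Omega$. Any procedure whose output has the law of $Q_m$ for all $\mu$ and $\Omega$ takes at least $N_m$ observations almost surely.
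\end{theorem}

This is proved in Appendix B.

\section{Sequential Tests with Identical OC Functions}

We return to a single real sample. A known-variance test consists of a stopping time $\tau\ge1$ and a terminal decision, both based on independent $N(\theta,1)$ variables. Let $W_m$ denote their partial sums.

\begin{theorem}\label{T4}
Apply a known-variance test to the variables $X'_m$ of Theorem \ref{T1}, constructed by (\ref{draw}). The resulting test does not use $\sigma$, and its OC function equals that of the original test at every $\theta$. Its sample number $\mathbf n$ satisfies
\begin{equation}\label{law}
\Pr\{\mathbf n\le n\}=\Pr\{\tau<n,\ W_\tau W_n<(n-\tau)G_{n-1}\},\qquad n\ge2,
\end{equation}
and
\begin{equation}\label{asn}
\E\,\mathbf n\le(1+\theta^2)\,\E\tau+4\,\E[W_\tau^2/\tau]+12 .
\end{equation}
\end{theorem}

Appendix C gives the proof. The right sides involve only the known-variance problem. If $\tau\ge m$ and $\E\tau<\infty$, Wald's second identity gives $\E[W_\tau^2/\tau]\le2\theta^2\E\tau+2\E\tau/m$. Hence, if the smallest and largest sample sizes of a plan are both of order $\varepsilon^{-2}$, the mean number of extra observations stays bounded on $|\theta|\le\varepsilon$ as $\varepsilon\to0$.

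The sample number $\mathbf n$ is unbounded even when $\tau$ is bounded. The next result shows that this cannot be avoided in general.

\begin{theorem}\label{T5}
Let $t>0$.

(I) No procedure with a bounded number of stages reports a $N(\mu/\sigma,1/t)$ variable for all $\mu$ and $\sigma$. This holds even if each group size is an unbounded function of the earlier data.

(II) If $z\ne0$, no test with a bounded sample number has power $\Phi(\sqrt t\,\mu/\sigma-z)$ for all $\mu$ and $\sigma$.
\end{theorem}

The proof is in Appendix D. Part (I) rules out a two-stage conversion in the manner of Stein. Part (II) is an analogue of Dantzig's theorem for the standardized mean.

\section{Multistage Tests with Bounded Sample Numbers}

Although Theorem \ref{T5} forbids exact agreement, the discrepancy can be made very small at little cost. Consider a known-variance plan with fixed cumulative sample sizes $m_1<\dots<m_s$. At stage $\ell$ it continues, accepts or rejects according to the value of $T_\ell=W_{m_\ell}/\sqrt{m_\ell}$, and at stage $s$ it must stop. We say that its \emph{critical values lie in $[-b,b]$} if, at each stage, all values $T_\ell>b$ lead to one terminal decision and all values $T_\ell<-b$ lead to one terminal decision. This includes both one-sided and two-sided plans.

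\begin{theorem}\label{T6}
Let the critical values lie in $[-b,b]$ with $b>0$, let $c>b^2$ be an integer, and put $n_\ell=m_\ell+c$. Run the procedure of Theorem \ref{T2} with $\Sigma_\ell=1/m_\ell$. Define a new plan with cumulative sample sizes $n_1,\dots,n_s$ by applying the original rules to
\[
\widetilde T_\ell=\begin{cases}\sqrt{m_\ell}\,Y_\ell&\text{if } I_{n_\ell}>m_\ell,\\ +\infty&\text{if } I_{n_\ell}\le m_\ell\text{ and }\overline X_{n_\ell}>0,\\ -\infty&\text{otherwise.}\end{cases}
\]
Then the following hold for all $\mu$ and $\sigma$.

(I) The number of stages used by the new plan is stochastically no larger than that of the original plan. In particular, its maximum and average sample numbers exceed the original ones by at most $c$.

(II) The OC functions of the two plans differ by at most
\[
\delta=\sum_{\ell=1}^s\Pr\Big\{\chi^2_{n_\ell}\le\frac{b^2}{c}\,n_\ell\Big\}\le\sum_{\ell=1}^s\Big(\frac{b^2}{c}\,e^{1-b^2/c}\Big)^{n_\ell/2}.
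\]
\end{theorem}

Appendix E contains the proof. For example, take five groups of $100$ observations and $b^2\le6$. Adding $12$ observations to the first group gives $\delta<3\times10^{-5}$.

In general, $c=\lceil3b^2\rceil$ gives $\delta\le s\,e^{-n_1/5}$. A known-variance plan with error probabilities at most $\alpha-\delta$ and $\beta-\delta$ thus yields an unknown-variance plan with error probabilities at most $\alpha$ and $\beta$, and no computation with $t$-statistics is needed to verify this. For the known-variance plan of \cite[Theorem 1]{Chen}, with risk tuning parameter $\zeta$ and $\zeta\alpha,\zeta\beta<1/2$, one may take $b=\Phi^{-1}(1-\zeta\min(\alpha,\beta))$.

We do not claim that $b^2$ is the least possible addition. For one stage, the asymptotic deficiency of the one-sided $t$-test with critical value $b$ is $b^2/2$ \cite{HL}.

\section{Conclusion}

For the purpose of producing exactly normal data with mean $\mu/\sigma$ and known variance, $n$ observations with unknown variance are worth precisely $I_n$ observations with known variance. Known-variance tests therefore carry over with their OC functions unchanged. Multistage plans with fixed stage sizes and bounded critical values carry over with bounded sample numbers and an exponentially small change.

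Our procedures are randomized. Their optimality refers to reproducing the normal experiment over the whole parameter space, and a particular test may be matched with fewer observations.

\appendix

\section{Proof of Theorems \ref{T1} and \ref{T2}}

We need four lemmas. The first is an elementary consequence of the classical formulas for Brownian motion and a straight line.

\begin{lemma}\label{L1}
Let $\nu\ge1$ and let $B$ be a standard Brownian motion started at $x\ne0$. Define
\[
\rho=\inf\{u>0:B(u)=\Gamma_{\nu-1}u/x\},\qquad V=\mathrm{sign}(x)\sqrt\rho .
\]
Then $V$ has the law of $x/\chi_\nu$, and $B(\rho)/V$ is independent of $V$ and has the law of $\chi_{\nu-1}$. For $\Delta>0$,
\begin{equation}\label{bridge}
\Pr\{\rho<\Delta,\ B(\Delta)\in dy\}=\varphi_\Delta(y-x)\Pr\{G_\nu>xy/\Delta\}\,dy .
\end{equation}
Moreover, for all real $z$,
\begin{equation}\label{series}
e^z\Pr\{G_\nu<z\}=2\sum_{i\ge0}\frac{z_+^{\nu+2i}}{(\nu+2i)!}.
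\end{equation}
\end{lemma}

\begin{pf}
By symmetry take $x>0$. If $\nu=1$, then $\rho$ is the hitting time of zero, which has the law of $x^2/\chi_1^2$, and $B(\rho)=0$. If $\nu\ge2$, the first passage density of Brownian motion with drift shows that $(\rho,\Gamma_{\nu-1})$ has density
\[
\frac{l^{\nu-2}e^{-l}}{(\nu-2)!}\cdot\frac xu\,\varphi_u(x-lu/x),\qquad u,l>0 .
\]
Replace $l$ by $w=l\sqrt u/x$, which is the value of $B(\rho)/V$. The density becomes a constant multiple of
\[
u^{-\nu/2-1}e^{-x^2/(2u)}\cdot w^{\nu-2}e^{-w^2/2}.
\]
This proves the first assertion.

Given $\Gamma_{\nu-1}=l$ and $B(\Delta)=y$, the Brownian bridge meets the line with probability
\[
\exp\{-2(xy/\Delta-l)_+\}=\Pr\{l+\mathcal E/2>xy/\Delta\}.
\]
This gives (\ref{bridge}). Finally, both sides of (\ref{series}) are continuous, vanish for $z\le0$, and have Laplace transform $2\lambda^{1-\nu}/(\lambda^2-1)$ for $\lambda>1$.
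\end{pf}

\begin{lemma}\label{L2}
Let $\nu\ge1$, $\Delta\succ0$ and $x\in\R^d\setminus\{0\}$. For almost every $y$,
\[
\E\,g_{\Delta,\nu}(y\mid x/\chi_\nu)=\varphi_\Delta(y-x)\Pr\{G_\nu>x^\top\Delta^{-1}y\}.
\]
\end{lemma}

\begin{pf}
Let $d=1$. By Lemma \ref{L1} and the strong Markov property at $\rho$, the left side is the density of $B(\Delta)$ on the event $\rho<\Delta$. The claim is then (\ref{bridge}).

For general $d$, a linear change of coordinates makes $\Delta$ the identity and $x$ a multiple of the first basis vector. Each side is then its one-dimensional version times the standard normal density of the other coordinates.
\end{pf}

The next lemma is the key step. It says that the gain in the mean of $g$ from one more observation has a nonnegative unbiased estimator.

\begin{lemma}\label{L3}
Let $k\ge1$ and $0\prec C\preceq C'\prec\Sigma$. Put $V=B/\chi_{k+1}$ and $V'=B'/\chi_k$, where $B\sim N(\theta,C)$ and $B'\sim N(\theta,C')$. There is a measurable function $h\ge0$, not depending on $\theta$, such that for almost every $y$ and all $\theta$,
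\begin{equation}\label{gain}
\E\,g_{\Sigma-C,k+1}(y\mid V)-\E\,g_{\Sigma-C',k}(y\mid V')=\E\,h(y,V),
\end{equation}
all three means being finite.
\end{lemma}

\begin{pf}
Put $\Delta=\Sigma-C$ and $\Delta'=\Sigma-C'$. By Fubini's theorem, for almost every $y$ the identity of Lemma \ref{L2} holds for almost every $x$, for both pairs $(\Delta,k+1)$ and $(\Delta',k)$. Fix such a $y\ne0$. The two means on the left of (\ref{gain}) are then finite. Write
\[
z=B^\top\Delta^{-1}y,\qquad Q=B^\top\Delta^{-1}B,\qquad r=y^\top(\Delta'^{-1}-\Delta^{-1})y\ge0 .
\]
Almost surely $z\ne0$.

\emph{Step 1: reduction to one variable.} Realize $B'$ as $B$ plus an independent $N(0,\Delta-\Delta')$ vector, and let $Y$ be $B'$ plus an independent $N(0,\Delta')$ vector. Given $B$ and $Y=y$, the vector $y-B'$ is normal with mean $\Delta'\Delta^{-1}(y-B)$ and covariance $\Delta'-\Delta'\Delta^{-1}\Delta'$. Hence $y^\top\Delta'^{-1}B'$ is conditionally $N(z+r,r)$. By Lemma \ref{L2} and Bayes' formula, the left side of (\ref{gain}) is
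\[
\E\Big[\varphi_\Delta(y-B)\big(\Pr\{G_{k+1}>z\mid B\}-\Pr\{G_k>z+r+\sqrt r\,\xi\mid B\}\big)\Big].
\]
Since $\varphi_\Delta(y-B)=\varphi_\Delta(y)e^{z-Q/2}$, this equals
\begin{equation}\label{split}
\varphi_\Delta(y)\,\E\big[e^{-Q/2}\{f_1(z)+f_2(z)\}\big],
\end{equation}
where, for real $z$,
\begin{align*}
f_1(z)&=e^z\big(\Pr\{G_k<z\}-\Pr\{G_{k+1}<z\}\big),\\
f_2(z)&=e^z\big(\Pr\{G_k<z+r+\sqrt r\,\xi\}-\Pr\{G_k<z\}\big).
\end{align*}

\emph{Step 2: mixture representation.} We show that, for $z\ne0$, both $f_1$ and $f_2$ are mixtures with nonnegative weights of the functions
\begin{equation}\label{atoms}
z_\pm^{\,q}\,e^{-\lambda z^2/2},\qquad q\in\{k-1,k\},\quad\lambda\ge0 .
\end{equation}
Here and in Step 3, a power $a_+^{\,q}$ is read as zero whenever $a\le0$.

By (\ref{series}) and Taylor's formula for $e^{-z}$,
\[
f_1(z)=2\sum_{i\ge k}(-1)^{i-k}\frac{z_+^i}{i!}=\frac{2z_+^k}{(k-1)!}\int_0^1(1-w)^{k-1}e^{-|z|w}\,dw .
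\]
Since $e^{-|z|w}=\E\exp\{-z^2w^2/(2\xi^2)\}$, this is such a mixture.

For $u>0$ let $F(u,x)=\Pr\{G_k-\sqrt u\,\xi<x\}$, so that $F_u=\frac12F_{xx}$. The operator $1+\frac12\partial_x$ inverts convolution with the density of $\mathcal E/2$. Therefore
\[
\frac{d}{du}F(u,z+u)=\Big(F_x+\frac12F_{xx}\Big)(u,z+u)=\E\,\varphi_u(z+u-\Gamma_{k-1}).
\]
Integrating over $0<u<r$ and using $\varphi_u(z+u-l)=\varphi_u(z-l)e^{l-z-u/2}$, we get
\[
f_2(z)=\int_0^re^{-u/2}\,\E\big[e^{\Gamma_{k-1}}\varphi_u(z-\Gamma_{k-1})\big]\,du .
\]
If $k=1$, the inner mean is $\varphi_u(z)$. If $k\ge2$, the substitution $l=|z|w$ shows that it is
\[
\frac1{(k-2)!}\int_0^\infty w^{k-2}\Big[z_+^{k-1}\varphi_u\big(z(1-w)\big)+z_-^{k-1}\varphi_u\big(z(1+w)\big)\Big]dw .
\]
In both cases $f_2$ is a mixture of the functions (\ref{atoms}).

\emph{Step 3: unbiased estimation.} Put $R=\chi_{k+1}^2$, $\tilde z=z/\sqrt R=V^\top\Delta^{-1}y$ and $\tilde Q=Q/R=V^\top\Delta^{-1}V$. The density of $R$ is proportional to $w^{(k-1)/2}e^{-w/2}$. With $a=Q+\lambda z^2$, we obtain
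\begin{align*}
\E\Big[\tilde z_\pm^{\,q}\,(1-\tilde Q-\lambda\tilde z^2)_+^{(k-1-q)/2}\,\Big|\,B\Big]
&=K_1\,z_\pm^{\,q}\int_a^\infty(w-a)^{(k-1-q)/2}e^{-w/2}\,dw\\
&=K_2\,z_\pm^{\,q}\,e^{-\lambda z^2/2}\,e^{-Q/2}.
\end{align*}
The constants depend only on $k$ and $q$. They are positive and finite because $(k-1-q)/2\in\{0,-\frac12\}$.

Thus each function (\ref{atoms}), multiplied by $e^{-Q/2}$, is the conditional mean of a nonnegative function of $y$ and $V$. Mix these functions with the weights of Step 2 and multiply by $\varphi_\Delta(y)$. By Tonelli's theorem and (\ref{split}), the result $h$ satisfies (\ref{gain}).
\end{pf}

We now turn to the linear model. Write $\mathbf X=(X_1,\dots,X_n)^\top$. For $n\ge n_0$ and $v\in\R^d$, minimizing first over $\kappa$ gives
\begin{align}
\min_{r\in\R,\ L\kappa=v}|r\mathbf X-A_n\kappa|^2
&=\min_{r}\big[r^2R_n+(v-rL\widehat\eta_n)^\top C_n^{-1}(v-rL\widehat\eta_n)\big]\notag\\
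&=v^\top U_n^{-1}v .\label{var}
\end{align}
The left side is nondecreasing in $n$. Hence $U_{n+1}\preceq U_n$, and $\{M_j\le n\}=\{U_n\prec\Sigma_j\}$ is determined by $S_n$.

Also, $V_n$ has the law of $B_n/\chi_{n-p}$ with $B_n\sim N(\theta,C_n)$. Since $C_n\to0$, we have $U_n\to0$ in probability, so $M_j$ is finite almost surely.

Next we check that $e_{n,j}\ge0$. If $n=n_0$, or if $C_{n-1}\prec\Sigma_j$ fails, then $g_{n-1,j}=0$ and there is nothing to prove. Otherwise apply Lemma \ref{L3} with $C=C_n$, $C'=C_{n-1}$ and $k=n-1-p$. For almost every $y$, the integrable functions $e_{n,j}(y)$ and $h(y,V_n)$ of $S_n$ have the same mean for all parameters. By completeness they agree almost surely, and Fubini's theorem gives the assertion.

Put $\phi_j=\varphi_{\Sigma_{j-1}-\Sigma_j}$ and $\pi_j=\prod_{i=2}^j\phi_i(y_{i-1}-y_i)$, with $\pi_1=1$. The canonical density of $(Y_1,\dots,Y_j)$ is $\varphi_{\Sigma_j}(y_j-\theta)\pi_j$.

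\begin{lemma}\label{L4}
For $n\ge n_0$, the conditional density of $(Y_1,\dots,Y_j)$ given $S_n$, on the event $\{M_j\le n\}$, is $g_{n,j}(y_j)\pi_j$.
\end{lemma}

\begin{pf}
We use induction on $n$ and, for fixed $n$, on $j$. By the density of a vector on an event $\mathcal A$ we mean the density of the measure $\Pr\{\mathcal A,\ \text{vector}\in\cdot\mid S_n\}$. Put $\bar g=\E[g_{n-1,j}\mid S_n]$.

For $n>n_0$, the statistic $S_n$ is a function of $S_{n-1}$ and $X_n$. Given $S_{n-1}$, it is therefore independent of everything observed or drawn up to time $n-1$. By the induction hypothesis,
\begin{equation}\label{old}
(Y_1,\dots,Y_j)\text{ has density }\bar g(y_j)\pi_j\text{ on }\{M_j<n\}.
\end{equation}
For $n=n_0$ this holds trivially.

Let $j\ge2$. Integrating out $y_j$ in (\ref{old}) shows that $(Y_1,\dots,Y_{j-1})$ has density $(\bar g*\phi_j)(y_{j-1})\pi_{j-1}$ on $\{M_j<n\}$. The event $\{M_j\le n\}$ is determined by $S_n$ and is contained in $\{M_{j-1}\le n\}$. By the hypothesis for $j-1$ and by (\ref{gdef}), the density of the same vector on this event is
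\[
\mathbf 1\{M_j\le n\}\,g_{n,j-1}(y_{j-1})\pi_{j-1}=(g_{n,j}*\phi_j)(y_{j-1})\pi_{j-1}.
\]
By subtraction, its density on $\{M_j=n\}$ is $(e_{n,j}*\phi_j)(y_{j-1})\pi_{j-1}$.

Now $(e_{n,j}*\phi_j)(Y_{j-1})$ is exactly the normalizing constant of (\ref{draw}). So this constant is almost surely positive on $\{M_j=n\}$, and after the draw,
\begin{equation}\label{new}
(Y_1,\dots,Y_j)\text{ has density }e_{n,j}(y_j)\pi_j\text{ on }\{M_j=n\}.
\end{equation}
For $j=1$, statement (\ref{new}) follows in the same way from
\[
\Pr\{M_1=n\mid S_n\}=\int g_{n,1}-\int\bar g=\int e_{n,1}.
\]
Adding (\ref{old}) and (\ref{new}) completes the induction.
\end{pf}

We can now prove Theorem \ref{T2}(I). Take $n$ so large that $C_n\prec\Sigma_j$. By Lemmas \ref{L4} and \ref{L2}, the unconditional density of $(Y_1,\dots,Y_j)$ on $\{M_j\le n\}$ is
\[
\E[g_{n,j}(y_j)]\,\pi_j\le\E[\varphi_{\Sigma_j-C_n}(y_j-B_n)]\,\pi_j=\varphi_{\Sigma_j}(y_j-\theta)\,\pi_j .
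\]
Letting $n\to\infty$, we see that the law of $(Y_1,\dots,Y_j)$ is bounded above by the canonical law. Both are probability measures, so they are equal.

To prove Theorem \ref{T2}(II), fix $n$ and $K$. The function
\[
\psi(x)=\Pr\{N=n,\ |Y|\le K\mid\mathbf X=x\}
\]
does not depend on the parameters. Fix $r>0$ and $\kappa\in\R^p$, and put $v=L\kappa$. For $\lambda>0$ take $\eta=\kappa/r$ and $\sigma=1/(\lambda r)$, so that $\theta=\lambda v$. Markov's inequality and the hypothesis with $u=-\lambda\Sigma_j^{-1}v$ give
\begin{multline}\label{lower}
\Big(\frac{\lambda r}{\sqrt{2\pi}}\Big)^n\int\psi(x)\,e^{-\lambda^2|rx-A_n\kappa|^2/2}\,dx\\
\le\Pr\{|Y|\le K\}\le\exp\Big(-\frac{\lambda^2}2v^\top\Sigma_j^{-1}v+\lambda K|\Sigma_j^{-1}v|\Big).
\end{multline}
Letting $\lambda\to\infty$ shows that $\psi=0$ almost everywhere on the set
\[
\{x:|rx-A_n\kappa|^2<v^\top\Sigma_j^{-1}v\}.
\]
Apply this for all rational $r>0$, rational $\kappa$ and integer $K$. By continuity and the symmetry $(r,\kappa)\mapsto(-r,-\kappa)$, almost surely on $\{N=n\}$,
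\begin{equation}\label{nec}
|r\mathbf X-A_n\kappa|^2\ge(L\kappa)^\top\Sigma_j^{-1}L\kappa\quad\text{for all }r\in\R,\ \kappa\in\R^p .
\end{equation}
By (\ref{var}), this means that $V_nV_n^\top\preceq\Sigma_j-C_n$.

It remains to make the inequality strict. The vector $V_n$ has a density. If $\Sigma_j-C_n$ is not positive definite, the inequality therefore has probability zero. If it is positive definite, the event $V_n^\top(\Sigma_j-C_n)^{-1}V_n=1$ has probability zero. Hence $U_N\prec\Sigma_j$ almost surely, and $N\ge M_j$.

For Theorem \ref{T1}, take $p=d=1$, $a_i=L=1$ and $n_0=2$, so that $U_n=1/I_n$. In part (I), choose $\Sigma_m=1/m$ and $X'_m=mY_m-(m-1)Y_{m-1}$, or choose $\Sigma_1=1/t$. In part (II), it only remains to exclude $N\le1$. The derivation of (\ref{nec}) did not use $n\ge n_0$. With $\kappa=1$ it gives $I_n\ge t$ on $\{N=n\}$, whereas $I_0=I_1=0$.

\section{Proof of Theorem \ref{T3}}

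For $n\le d$ we have $I_n=0$ almost surely. For $n>d$ put
\[
\mathbf R_n=\sum_{i\le n}(X_i-\overline X_n)(X_i-\overline X_n)^\top,\qquad H_n=\big(\overline X_n^\top\mathbf R_n^{-1}\overline X_n\big)^{1/2}.
\]
Then $1/I_n=1/n+H_n^2$. Let $\mathbb I$ be the identity matrix and $\vartheta=(\mu^\top\Omega^{-1}\mu)^{1/2}$. By the distribution theory of Hotelling's statistic, $H_n$ has the law of $|B_n|/\chi_{n-d}$, where $B_n\sim N(\theta,\mathbb I/n)$ and $\theta$ is any vector of length $\vartheta$. In particular, $N_m$ is finite almost surely. We recall two standard facts (cf.\ \cite{HWG}).

First, $(H_n)$ is a Markov chain whose backward transitions are free of the parameters. Indeed, given $\overline X_n$, $\mathbf R_n$ and all later observations, the data matrix has the law of $\mathbf 1\overline X_n^\top+O\mathbf R_n^{1/2}$, where $O$ is a uniform orthonormal $d$-frame orthogonal to $\mathbf 1$. The $H_i$ are unchanged by invertible linear maps of the observations. Multiplying by $\mathbf R_n^{-1/2}$ and an orthogonal matrix shows that the conditional law of $(H_i)_{d<i<n}$ depends only on $H_n$.

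Second, $H_n$ is complete. The law of $nH_n^2/(1+nH_n^2)$ is a mixture of the beta laws with parameters $(d/2+i,(n-d)/2)$, with Poisson weights of mean $n\vartheta^2/2$. A function with mean zero for all $\vartheta$ has mean zero under each of these laws. It thus defines a finite signed measure on $[0,1]$ whose moments all vanish, so it is zero almost everywhere.

Let $\omega$ be uniform on the unit sphere of $\R^d$. Put $\Sigma_j=\mathbb I/j$ and $n_0=d+1$, and define $g_{n,j}(y)$ as the average over $\omega$ of
\[
g_{\Sigma_j-\mathbb I/n,\,n-d}(y\mid H_n\omega).
\]
Define $e_{n,j}$ and $Y_j$ as in Theorem \ref{T2}, with $H_n$ in place of $S_n$ and $N_j$ in place of $M_j$.

If $\theta$ is drawn uniformly from the sphere of radius $\vartheta$, then $B_n/\chi_{n-d}$ has the law of $H_n\omega$. Averaging (\ref{gain}) over such $\theta$ and using completeness gives $e_{n,j}\ge0$. The proof of Lemma \ref{L4} applies by the Markov property. The argument following that lemma then shows that $(Y_j)$ has the canonical law averaged over this sphere. The joint law of the norms $|Y_j|$ is the same for every $\theta$ on the sphere. Hence $Q_m=m|Y_m|^2$ is as required.

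For the converse, fix $r\in\R^d\setminus\{0\}$ and an invertible matrix with first row $r^\top$. Let $P_\lambda$ be this matrix with its first row multiplied by $\lambda$. Choose $\Omega^{-1}=P_\lambda^\top P_\lambda$ and $P_\lambda\mu=(\lambda,0,\dots,0)^\top$, so that $\vartheta=\lambda$. The density of the first $n$ observations is
\[
\lambda^n\exp\Big\{-\frac{\lambda^2}2\sum_{i\le n}(1-r^\top x_i)^2\Big\}
\]
times a positive function free of $\lambda$. Also, $\Pr\{Q_m\le K\}\le\exp\{-m\lambda^2/2+O(\lambda)\}$. The argument of (\ref{lower}) gives $I_N\ge m$ almost surely, where $N$ is the sample number. Equality has probability zero, so $N\ge N_m$.

\section{Proof of Theorem \ref{T4}}

The assertion on the OC function follows from Theorem \ref{T1}, and $\mathbf n=N_\tau$. Since $I_n\le n$, the event $\{\mathbf n\le n\}$ is the disjoint union over $m<n$ of the events $\{\tau=m,\ N_m\le n\}$.

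Put $\Delta=1/m-1/n$ and $B=W_n/n$. By Lemmas \ref{L4} and \ref{L2}, the density of $(Y_1,\dots,Y_m)$ on $\{N_m\le n\}$ is
\[
\E\big[\varphi_\Delta(y_m-B)\,\mathbf 1\{G_{n-1}>By_m/\Delta\}\big]\,\pi_m .
\]
This is also the density of $(W_1,W_2/2,\dots,W_m/m)$ on the event $\{W_mW_n<(n-m)G_{n-1}\}$. Integrating over the set where $\tau=m$ and summing over $m$ gives (\ref{law}).

Summing the complementary probabilities gives
\[
\E\,\mathbf n\le\E\tau+1+\sum_{n\ge2}\Pr\{G_{n-1}<n/2\}+\sum_{k\ge1}\Pr\Big\{\frac{W_\tau W_{\tau+k}}{\tau+k}\ge\frac k2\Big\}.
\]
We have $\Pr\{G_{n-1}<n/2\}\le e^{n/2}\,\E e^{-G_{n-1}}=\frac83(\sqrt e/2)^n$, so the first sum is less than $10.4$.

For the second sum, put $Z=W_\tau/\sqrt\tau$. Given $\tau$ and $W_\tau$, the variable $W_{\tau+k}$ has the law of $W_\tau+k\theta+\sqrt k\,\xi$. Since $\sqrt{k\tau}\le(\tau+k)/2$,
\[
\frac{W_\tau(W_\tau+k\theta+\sqrt k\,\xi)}{\tau+k}\le Z^2+|\theta W_\tau|+\tfrac12|Z\xi| .
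\]
The right side does not depend on $k$. The second sum is therefore at most
\[
\E\big[2Z^2+2|\theta W_\tau|+|Z|\big]\le\E\big[\tfrac72Z^2+\theta^2\tau+\tfrac12\big],
\]
and (\ref{asn}) follows.

\section{Proof of Theorem \ref{T5}}

(I) Suppose that $I_n<t$ at the end of a stage, as is the case at the start. Choose $r\ne0$ with $\sum_{i\le n}(1-rX_i)^2<t$. The size of the next group is fixed before the group is observed. With positive conditional probability, all its members are so close to $1/r$ that this inequality persists. By induction on the number of stages, $\Pr\{I_N<t\}>0$. This contradicts Theorem \ref{T1}(II).

(II) Suppose that such a test uses at most $n$ observations, where we may take $n>\max(t,1)$. By sufficiency, its power is $\E\,\psi(\overline X_n,R_n)$ for some function $0\le\psi\le1$. Put $\nu=n-1$, $\Delta=1/t-1/n$ and $\lambda=\sigma^{-2}$. Then
\[
\E\,\Phi\Big(\frac{\overline X_n\sqrt\lambda-z/\sqrt t}{\sqrt\Delta}\Big)=\Phi(\sqrt t\,\theta-z).
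\]
For fixed $\sigma$, the statistic $\overline X_n$ is complete and independent of $R_n$. Hence, for almost every $x$ and all rational $\lambda>0$,
\[
K\lambda^{\nu/2}\int_0^\infty\psi(x,w)\,w^{\nu/2-1}e^{-\lambda w/2}\,dw=\Phi\Big(\frac{x\sqrt\lambda-z/\sqrt t}{\sqrt\Delta}\Big),
\]
where $K$ is the normalizing constant of the chi-square density. Fix such an $x$ with $xz>0$.

Both sides are analytic in $\mathrm{Re}\,\lambda>0$, so they agree there. The left side is $O(|\lambda|^{\nu/2})$ on $\mathrm{Re}\,\lambda\ge1$. By Cauchy's estimate, so is its derivative on the line $\mathrm{Re}\,\lambda=2$. On that line, the modulus of the derivative of the right side is a positive constant times
\[
|\lambda|^{-1/2}\exp\Big(\frac{xz\,\mathrm{Re}\sqrt\lambda}{\Delta\sqrt t}\Big).
\]
Since $\mathrm{Re}\sqrt\lambda\ge\sqrt{|\lambda|/2}$, this grows faster than any power of $|\lambda|$, which is a contradiction.

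\section{Proof of Theorem \ref{T6}}

By Theorem \ref{T2}, the sequence $(\sqrt{m_\ell}\,Y_\ell)$ has the law of $(T_\ell)$. The new plan continues at stage $\ell$ only if $\widetilde T_\ell=\sqrt{m_\ell}\,Y_\ell$ and this value calls for continuation. This proves (I).

For (II), fix $\ell$. Put $n=n_\ell$ and $\Delta=1/m_\ell-1/n$, and let $J$ be the number of indices $j\le\ell$ with $m_j<I_n$. Since $1/I_n=1/n+V_n^2$, the variable $J$ is a function of $V_n$. Lemma \ref{L4} and (\ref{gdef}) describe the law of $(Y_1,\dots,Y_J)$ given $V_n$. It is the law of the values, at the times $1/m_1,\dots,1/m_J$, of a Brownian motion started at time $1/I_n$ from the point $\chi_{n-2}V_n$.

We realize this law in a second way. Let $B$ be a Brownian motion with $B(0)=\theta$, and put $Y_j^*=B(1/m_j)$. These variables have the canonical distribution. With $x=B(1/n)$, define
\[
\rho=\inf\{u>0:B(1/n+u)=\Gamma_{n-2}\,u/x\},\qquad V^*=\mathrm{sign}(x)\sqrt\rho ,
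\]
and obtain $J^*$ from $V^*$ as $J$ is obtained from $V_n$. By Lemma \ref{L1} with $\nu=n-1$ and the strong Markov property,
\begin{equation}\label{same}
(V^*,Y_1^*,\dots,Y^*_{J^*})\text{ has the same law as }(V_n,Y_1,\dots,Y_J).
\end{equation}
The path $B$ keeps the sign of $x$ on $[1/n,1/n+\rho)$. Hence, on the event $\{J^*<\ell\}=\{\rho\ge\Delta\}$, the variables $Y_\ell^*$ and $V^*$ almost surely have the same sign.

Let $\mathcal A_\ell$ be the event that $J\ge\ell-1$, that $Y_1,\dots,Y_{\ell-1}$ all call for continuation, and that $\widetilde T_\ell$ calls for acceptance. It contains the event that the new plan accepts at stage $\ell$. It is also determined by $(V_n,Y_1,\dots,Y_J)$, so by (\ref{same}) we may compute its probability in the second model.

In that model, because the signs agree, $\mathcal A_\ell$ implies one of two things. Either the original plan, applied to $(\sqrt{m_j}\,Y_j^*)$, accepts at stage $\ell$, or the event
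\[
\mathcal B_\ell=\{\rho\ge\Delta,\ m_\ell(Y_\ell^*)^2\le b^2\}
\]
occurs.

By (\ref{bridge}) and (\ref{series}), the density of $Y_\ell^*$ on $\{\rho\ge\Delta\}$, given $x$, is
\[
2\,\varphi_\Delta(y)\,e^{-x^2/(2\Delta)}\sum_{i\ge0}\frac{(xy/\Delta)_+^{\,n-1+2i}}{(n-1+2i)!}.
\]
On this event, the law of $(Y_\ell^*)^2/\Delta$ is therefore a mixture of the laws of $\chi^2_{n+2i}$, $i\ge0$, with total weight at most one. Since $m_\ell\Delta=c/n$,
\[
\Pr\{\mathcal B_\ell\}\le\Pr\{\chi_n^2\le nb^2/c\}.
\]

Summing over $\ell$ shows that the acceptance probability of the new plan exceeds that of the original plan by at most $\delta$. The same argument applies to rejection. Each plan either accepts or rejects, so the OC functions differ by at most $\delta$. The last inequality in (II) is the Chernoff bound $\Pr\{\chi_n^2\le an\}\le(ae^{1-a})^{n/2}$, valid for $0<a<1$.

\end{document}
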